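# Surveillance feedback and blow-up in age–space structured populations with nonlocal facilitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when endogenous surveillance feedback prevents the blow-up caused by a quadratic nonlocal interaction in an age–space structured population. We consider nonnegative solutions for one species, with age-independent diffusion, bounded fertility that vanishes near the maximal age, and bounded bilinear controls. The population of a set $B$ uniformly raises the growth rate on a patch $A$. A scalar reading $E$, taken on a set $S$, imposes a mortality $m(E)$ at all ages and positions. Let $b$ and $s$ be the intrinsic distances from $A$ to $B$ and to $S$. If $s>b$, then for every feedback law large outbreaks blow up under every admissible control while the reading stays small. If $s<b$ and $m(E)\sim c\log^2E$, then all solutions are global when $c>4b^2/(b^2-s^2)^2$, and large outbreaks blow up under every admissible control when $c<(b-s)^{-2}$. The first constant is sharp when $s>0$ and, in the oldest age class, the remaining mortality and the control coefficient depend only on time and position. We also obtain the corresponding criterion for all facilitating kernels dominated by the given one.

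## 1 Introduction

This paper concerns the global solvability of the controlled population model of Yu, Wang and Liang [17]. That model contains two nonlinear mechanisms: a quadratic nonlocal interaction, and a scalar surveillance observable that feeds back into the vital rates.

The global theory in [17] rests on a one-sided dissipativity inequality, required for all states and all values of the observable [17, Assumption 3.5]. The interaction coefficient is linear in the state, so for one species this inequality forces it to vanish. Remark 3.6 of [17] warns that blow-up may occur without the inequality. We ask whether the surveillance feedback can take its place: *where must the sensor be, and how strongly must the population respond, to rule out blow-up?*

Let $\mathcal I_a=(0,a_{\max})$, $\Omega\subset\mathbb R^d$ and $X=L^2(\mathcal I_a\times\Omega)$. The scalar density $y\ge0$ solves

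$$
\partial_ty+\partial_ay-\nabla_x\!\cdot(\Sigma(x)\nabla_xy)+\big[m(E)+\mu(E,a,x)\big]y+\mathcal N[y]y+\mathcal K(u)y=0, \tag{1.1}
$$

with no flux through $\partial\Omega$, initial datum $y^0$, and

$$
y(t,0,x)=\int_{\mathcal I_a}\mathcal B(E(t),\alpha,x)\,y(t,\alpha,x)\,d\alpha,
\qquad
E(t)=\int_{\mathcal I_a}\!\int_\Omega\chi(x)\,y\,dx\,da. \tag{1.2}
$$

Here $\mathcal K(u)$ is a box-constrained control coefficient, and

$$
\mathcal N[y](t,a,x)=\int_{\mathcal I_a}\!\int_\Omega\mathscr K(a,\alpha,x,\xi)\,y(t,\alpha,\xi)\,d\xi\,d\alpha .
$$

Fix an open patch $A$ and a weight $g\ge0$. We call the kernel *dominated* if $0\le-\mathscr K\le\mathbf 1_A(x)g(\xi)$, and *saturated* if $-\mathscr K=\mathbf 1_A(x)g(\xi)$. The saturated kernel produces on $A$ the growth rate

$$
v(t):=\int_{\mathcal I_a}\!\int_\Omega g(x)\,y\,dx\,da .
$$

Let $\rho$ be the intrinsic distance of $\Sigma$, and set

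$$
B=\operatorname{supp}g,\qquad S=\operatorname{supp}\chi,\qquad b=\rho(A,B),\qquad s=\rho(A,S).
$$

The answer is expressed through

$$
\Gamma(b,s):=\begin{cases}\dfrac{4b^2}{(b^2-s^2)^2},&s<b,\\[2mm]+\infty,&s\ge b,\end{cases}
\qquad
\underline c:=\liminf_{E\to\infty}\frac{m(E)}{\log^2E},
\qquad
\overline c:=\limsup_{E\to\infty}\frac{m(E)}{\log^2E}.
$$

All results assume that $m\ge0$, that $\mu$ and $\mathcal B\ge0$ are bounded, that the oldest individuals are sterile, and that $\overline A,B,S$ are compact in $\Omega$ (Assumptions 3.1–3.3). Results A–C concern the saturated kernel.

**Main result A: global well-posedness under logarithmic feedback.** If $s<b$ and $\underline c>\Gamma(b,s)$, every nonnegative solution is global. On each finite horizon it is bounded uniformly in the control (Theorem 4.2). The sensor need not meet $A$ or $B$, and the threshold does not depend on the size of $g$ or $\chi$.

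**Main result B: blow-up that no admissible control prevents.** If $s>b$, then for every law $m$ a sufficiently large outbreak on $A$ blows up under every admissible control. The largest reading before blow-up tends to zero as the outbreak grows (Theorem 5.3). If $s\le b$ and $\overline c<(b-s)^{-2}$, large outbreaks again blow up under every admissible control (Theorem 5.4).

**Main result C: the constant is sharp.** Suppose that $0<s<b$, and that $\mu+\mathcal K(u)$ depends only on $(t,x)$ in the oldest age class. If $\overline c<\Gamma(b,s)$, some bounded datum blows up (Theorem 5.5).

**Main result D: all dominated kernels.** Put

$$
\Gamma^\sharp:=\sup_{x\in A}\Gamma\big(\rho(x,B),\rho(x,S)\big).
$$

If $\underline c>\Gamma^\sharp$, all nonnegative solutions are global for every dominated kernel (Theorem 4.2). This constant is sharp for the class when $\overline A\cap S=\emptyset$ and the coefficient condition of Result C holds (Corollary 5.6).

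A heuristic, not used in the proofs, explains the two constants. Under a steady growth rate $v$, the density decays like $e^{-\sqrt v\,\rho(x,A)}$. Then $\log E\approx(b-s)\sqrt v$, which suggests the threshold $(b-s)^{-2}$. Now consider a short burst of growth that reaches $B$ after a delay $\ell$. On arrival it raises $\log v$ at the rate $b^2/(4\ell^2)$, while the sensor reads $\log E\approx(b^2-s^2)/(4\ell)$. Cancelling this rate requires the strictly larger constant $\Gamma(b,s)$.

Section 2 discusses earlier work. Section 3 reduces the equation to parabolic problems and estimates the signals received on $B$ and $S$. Section 4 proves global existence, and Section 5 contains the blow-up results and examples. Three routine proofs are in the appendix.

## 2 Literature Review

The linear and locally Lipschitz theory of age-structured populations, with or without diffusion, is classical [1, 6, 15]. Dependence of the vital rates on a weighted population size goes back to Gurtin and MacCamy [4]. Global existence is usually derived from a sign condition or a balance law, such as dissipativity in [17] or mass balance in [16]. Here the interaction creates mass at a quadratic rate, and the observable may be blind to the individuals responsible for it.

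Blow-up for nonlocal reaction–diffusion equations is studied by Souplet [13]. The closest uncontrolled model we know is that of Olmstead and Roberts [11], where a concentrated heat source depends on the temperature at another site. Such problems lead to nonlinear Volterra equations with very flat kernels. The iteration in Lemma 5.1 is of the kind used for those equations [2]. The weighted maximum in Theorem 5.4 is a form of the doubling argument of [12].

In finite dimensions, Mazenc, Praly and Dayawansa [9] identified finite escape with bounded measurements as an obstruction to output feedback. Theorem 5.3 exhibits this obstruction in a population equation. For the local semilinear heat equation, Fernández-Cara and Zuazua [3] showed that localized controls can fail to prevent blow-up for nonlinearities of size $|y|\log^p|y|$ with $p>2$. Le Balc'h [8] proved positive results for $p<2$ under a sign condition. Laurent and Léautaud [7] related the cost of observing positive solutions of the heat equation to the distance from the observation set.

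Our problem departs from these works in three ways. The nonlinearity is quadratic, and the squared logarithm describes the feedback law. Solvability depends on a comparison of two distances. Finally, the critical constant is determined exactly, and the proof of its sharpness uses the finite lifespan. We know of no earlier criterion of this type, with or without age structure.

## 3 State equation, lineages, and signal estimates

### 3.1 Structural assumptions

The following hypotheses hold throughout.

**Assumption 3.1 (Diffusion).** The domain $\Omega$ is bounded, connected and Lipschitz. The matrix $\Sigma(x)$ is measurable, symmetric, bounded and uniformly elliptic.

**Assumption 3.2 (Vital rates and controls).** The law $m:\mathbb R\to[0,\infty)$ is locally Lipschitz. The functions $\mu$ and $\mathcal B\ge0$ are bounded, measurable, and locally Lipschitz in $E$ uniformly in $(a,x)$. For some $0<\delta<\min\{1,a_{\max}\}$,

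$$
\mathcal B(E,a,x)=0\qquad\text{for }a>a_{\max}-\delta .
$$

The control coefficient is a finite sum $\mathcal K(u)=\sum_ju_j(t,a,x)K_j(a,x)$ with bounded $K_j$. The set $U_{\rm ad}$ consists of the measurable controls, defined for all $t>0$, with values in a fixed bounded box.

**Assumption 3.3 (Interaction and surveillance).** The set $A$ is nonempty and open, with $\overline A\subset\Omega$. The weights $g,\chi\in L^\infty(\Omega)$ are nonnegative and nonzero, with compact essential supports $B,S\subset\Omega$. The kernel is measurable and dominated.

Let $L=\nabla\cdot(\Sigma\nabla)$ with the no-flux condition, and put

$$
C_0:=\|\mu\|_\infty+\|\mathcal B\|_\infty+\sup_{u\in U_{\rm ad}}\|\mathcal K(u)\|_\infty .
$$

The intrinsic distance is

$$
\rho(x,\xi)=\sup\{f(x)-f(\xi):\ f\text{ locally Lipschitz},\ \Sigma\nabla f\cdot\nabla f\le1\text{ a.e.}\}.
$$

It induces the Euclidean topology. It equals the Euclidean distance when $\Sigma=I$ and $\Omega$ is convex.

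We use two published facts about the symmetric Markov kernel $h_t$ of $e^{tL}$.

* **(H1)** For each $\eta>0$, $h_t(x,\xi)$ lies between two positive constants for $t\ge\eta$ and $x,\xi\in\Omega$. This follows from the two-sided Gaussian bounds for Neumann kernels [5].
* **(H2)** As $t\downarrow0$, $4t\log h_t(x,\xi)\to-\rho(x,\xi)^2$ uniformly on compact subsets of $\Omega\times\Omega$. This is Varadhan's formula [14], proved for measurable coefficients by Norris [10].

### 3.2 Local solutions and lineages

A solution is a function $y\in C([0,T);X)$ that satisfies (1.2) and the variation-of-constants formula for $e^{tL}$ on almost every characteristic.

**Lemma 3.4 (Local theory).** *For $0\le y^0\in X$ and $u\in U_{\rm ad}$ there is a unique maximal solution, on an interval $[0,T_{\max})$. It is nonnegative, and*

$$
\|y(t)\|_X\le\|y^0\|_X\exp\Big(Ct+\int_0^tv\Big),\qquad C=C(C_0,a_{\max}). \tag{3.1}
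$$

*For each $R>0$ there is $\eta>0$, independent of $u$, such that $\|y^0\|_X\le R$ implies $T_{\max}>\eta$ and $\|y\|_X\le2R$ on $[0,\eta]$. If $T_{\max}<\infty$, then $\|y(t)\|_X\to\infty$ as $t\uparrow T_{\max}$.*

Blow-up means $T_{\max}<\infty$.

On a short time interval we separate the cohorts about to die from the rest of the population. Fix $t_0<T_{\max}$. For $t_0\le t<\min\{t_0+\delta,T_{\max}\}$ define

$$
y_\omega(t):=y(t,a_{\max}-\omega+t,\cdot)\quad(t<\omega<t_0+\delta),
\qquad
y_\infty(t):=\int_0^{a_{\max}-\delta+t-t_0}y(t,a,\cdot)\,da .
$$

We call these functions *lineages*. A finite index $\omega$ is the time at which the cohort reaches the maximal age. Let $d\omega$ denote Lebesgue measure on $(t_0,t_0+\delta)$ plus a unit mass at $\infty$. Then

$$
\int_{\mathcal I_a}y(t,a,\cdot)\,da=\int_{\{\omega>t\}}y_\omega(t)\,d\omega. \tag{3.2}
$$

**Lemma 3.5 (Lineage equation).** *For almost every $\omega$, including $\omega=\infty$, and for $t<\omega$,*

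$$
\partial_ty_\omega=Ly_\omega+\big(k_\omega+v_\omega-m(E)\big)y_\omega,
\qquad |k_\omega|\le C_0,\qquad 0\le v_\omega(t,x)\le v(t)\mathbf 1_A(x). \tag{3.3}
$$

*For the saturated kernel, $v_\omega=v\mathbf 1_A$.*

Both lemmas are proved in the appendix. By comparison, removing $k_\omega$ changes a nonnegative solution by a factor between $e^{-C_0}$ and $e^{C_0}$ on any interval of length at most one.

### 3.3 Signal estimates

Write $\phi_r(\ell):=e^{-r^2/(4\ell)}$ for $\ell>0$, with $\phi_r(0)=0$ when $r>0$. This function is nondecreasing in $\ell$ and nonincreasing in $r$. In this subsection, $(f,Z)$ stands for either $(g,B)$ or $(\chi,S)$.

**Lemma 3.6 (Free signal).** *For each $\varepsilon>0$ there is $C$ such that, for $x\in\overline A$ and $0<\ell\le1$,*

$$
C^{-1}\phi_{\rho(x,Z)+\varepsilon}(\ell)\le(e^{\ell L}f)(x)\le C\phi_{(\rho(x,Z)-\varepsilon)_+}(\ell).
$$

The proof is in the appendix. Given a continuous function $v\ge0$ on $[0,T_1)$, with $T_1\le1$, set

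$$
P(t):=\exp\int_0^tv\quad(t\ge0),\qquad P(t):=0\quad(t<0),\qquad
F_r(t):=\int_{[0,t)}\phi_r(t-\tau)\,dP(\tau).
$$

The measure $dP$ has a unit atom at $0$.

**Lemma 3.7 (Amplified signal).** *Let $w\ge0$ solve $\partial_tw=Lw+(k+v\mathbf 1_A)w$ with $|k|\le C_0$. Let $r_+>\rho(A,Z)$, and let either $r_-=0$ or $0<r_-<\rho(A,Z)$. There is $C$, independent of $v$ and $k$, such that for $0<t<T_1$:*

1. *if $w(0)\ge\mathbf 1_A$, then $\int_\Omega fw(t)\ge C^{-1}F_{r_+}(t)$;*
2. *if $w(0)\le\mathbf 1_A$, then $\int_\Omega fw(t)\le CF_{r_-}(t)$;*
3. *if $w(0)\le1$, then $\int_\Omega fw(t)\le C(1+F_{r_-}(t))$.*

*Proof.* We may take $k=0$. Duhamel's formula and symmetry give

$$
\int_\Omega fw(t)=\int_\Omega w(0)\,e^{tL}f+\int_0^t\Big(\int_A\frac{w(\tau)}{P(\tau)}\,e^{(t-\tau)L}f\Big)P'(\tau)\,d\tau. \tag{3.4}
$$

If $w(0)\le1$, then $w\le P$ by comparison. Items 2 and 3 follow from Lemma 3.6.

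For item 1, choose $\varepsilon>0$ and a ball $D\subset A$ on which $\rho(\cdot,Z)+\varepsilon\le r_+$. Let $\psi$, with $0\le\psi\le1$, be a first Dirichlet eigenfunction of $-L$ in $D$, and let $\lambda_D$ be its eigenvalue. In $D$, the function $w/P$ is a nonnegative solution of $\partial_tz=Lz$. Hence $w/P\ge e^{-\lambda_D}\psi$ there. Insert this bound and Lemma 3.6 into (3.4). ∎

## 4 Closed-loop well-posedness without dissipativity

From now on, $M(t):=\int_0^tm(E)$.

### 4.1 A logarithmic barrier

The next lemma treats a superposition of signals. Each is emitted at a time $\tau$, disappears at a time $\omega$, and travels a distance $\beta$ to $B$ and a shorter distance $\sigma$ to $S$.

**Lemma 4.1 (Logarithmic barrier).** *Let $\nu$ be a measure on a space carrying measurable functions $\tau\in[0,T_1)$, $\omega\in(0,\infty]$ and $0\le\sigma<\beta$, where $T_1\le1$ and $\Gamma(\beta,\sigma)\le c<\infty$. Assume that $\nu\{\tau<t\}<\infty$ and $\nu\{\omega=t\}=0$ for every $t<T_1$. Let $E\ge0$ be continuous on $[0,T_1)$, and suppose that for some $C_1\ge0$ and $C_2>0$,*

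$$
m(E)\ge c\log^2(e+E)-C_1,
\qquad
E(t)\ge\frac{e^{-M(t)}}{C_2}\int_{\{\tau<t<\omega\}}\phi_\sigma(t-\tau)\,d\nu. \tag{4.1}
$$

*Then, for $0\le t<T_1$,*

$$
V(t):=e^{-M(t)}\int_{\{\tau<t<\omega\}}\phi_\beta(t-\tau)\,d\nu\le C_2e^{C_1}.
$$

*Proof.* By dominated convergence, $V$ is continuous and $V(0)=0$. Put $U=e^MV$ and $z=(\beta^2-\sigma^2)/(4(t-\tau))$. At the argument $t-\tau$ we have

$$
\phi_\sigma=e^z\phi_\beta,\qquad \phi_\beta'=\Gamma(\beta,\sigma)\,z^2\phi_\beta .
$$

Suppose that $V(t)\ge C_2$. Let $\pi$ be the probability measure $U(t)^{-1}\phi_\beta(t-\tau)\,d\nu$ on $\{\tau<t<\omega\}$. By (4.1),

$$
\int e^z\,d\pi\le \frac{C_2E(t)}{V(t)}\le E(t).
$$

The function $\log^2(e+\cdot)$ is increasing and concave on $[0,\infty)$. Jensen's inequality therefore gives

$$
\frac1{U(t)}\int_{\{\tau<t<\omega\}}\phi_\beta'(t-\tau)\,d\nu
\le c\int\log^2(e+e^z)\,d\pi
\le c\log^2(e+E(t))\le M'(t)+C_1 .
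$$

Now let $V\ge C_2$ on $[t_1,t_2]$, with $V(t_1)=C_2$. A signal enters with the value $\phi_\beta(0)=0$, and its disappearance can only lower $U$. By Tonelli's theorem,

$$
U(t)\le U(t_1)+\int_{t_1}^t\int_{\{\tau<r<\omega\}}\phi_\beta'(r-\tau)\,d\nu\,dr
\le U(t_1)+\int_{t_1}^t(M'+C_1)U\,dr .
$$

Gronwall's inequality yields $V\le C_2e^{C_1}$ on $[t_1,t_2]$. ∎

### 4.2 Global existence

**Theorem 4.2 (Global closed-loop well-posedness).** *Assume one of the following:*

1. *the kernel is saturated, $s<b$, and $\underline c>\Gamma(b,s)$;*
2. *$\Gamma^\sharp<\infty$ and $\underline c>\Gamma^\sharp$.*

*Then $T_{\max}=\infty$ for all $0\le y^0\in X$ and $u\in U_{\rm ad}$. For all $R,T>0$, the norm $\|y\|_{C([0,T];X)}$ is bounded uniformly over $\|y^0\|_X\le R$ and $u\in U_{\rm ad}$.*

*Proof.* Choose $c$ strictly between the relevant threshold and $\underline c$. The first inequality in (4.1) then holds for some $C_1$. Take $\eta\le\delta/2$ as in Lemma 3.4.

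Suppose that $\|y\|_X\le R_1$ on $[0,t_1]$, where $\eta\le t_1<T_{\max}$. We will bound $v$ on $[t_1,\min\{t_1+\delta/2,T_{\max}\})$ by a constant that depends on the solution and the control only through $R_1$ and $\eta$. By (3.1), the theorem then follows by induction in steps of length $\delta/2$.

Form the lineages with $t_0=t_1-\eta$, and shift time so that $t_1=0$. Put $w_\omega=e^My_\omega$. This function solves (3.3) without the term $m(E)$.

*Case 1.* On $[-\eta,0]$, the potential in (3.3) is bounded in terms of $R_1$. Let $n_\omega=\int_\Omega y_\omega(-\eta)\,dx$. Comparison and (H1) give, for $\omega>0$,

$$
C_3^{-1}n_\omega\le y_\omega(0,x)\le C_3n_\omega,\qquad \int n_\omega\,d\omega\le CR_1,
$$

with $C_3=C_3(R_1,\eta)$. Choose constants $s<\sigma<\beta<b$ with $\Gamma(\beta,\sigma)\le c$, and set $d\nu=n_\omega\,d\omega\,dP(\tau)$.

Apply Lemma 3.7 to each $w_\omega$ and integrate using (3.2). Item 1 gives the second inequality in (4.1), with $C_2=CC_3$. Item 3 and $M\ge0$ give

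$$
v\le CC_3(R_1+V).
$$

Lemma 4.1 bounds $V$.

*Case 2.* Since $\Gamma(\beta,\sigma)\ge(\beta-\sigma)^{-2}$, we have $\rho(x,B)-\rho(x,S)\ge(\Gamma^\sharp)^{-1/2}$ on $A$. Both distances are bounded on $A$. By uniform continuity, for small $\varepsilon>0$ the functions

$$
\beta(x)=\rho(x,B)-\varepsilon,\qquad\sigma(x)=\rho(x,S)+\varepsilon
$$

satisfy $\sigma<\beta$ and $\Gamma(\beta,\sigma)\le c$ on $A$. Set

$$
d\nu=v_\omega(\tau,x)\,w_\omega(\tau,x)\,dx\,d\tau\,d\omega
\qquad\text{on }\{x\in A,\ 0<\tau<\omega\}.
$$

This measure is finite on $\{\tau<t\}$ for each $t$ in the interval considered.

Write Duhamel's formula for $w_\omega$, with source $v_\omega w_\omega$ and the evolution family of $L+k_\omega$. On nonnegative functions this family lies between $e^{-C_0}e^{(t-\tau)L}$ and $e^{C_0}e^{(t-\tau)L}$. Pair the formula with $\chi$ and with $g$, and use Lemma 3.6 and (3.2). We obtain the second inequality in (4.1) and $v\le C(R_1+V)$. Lemma 4.1 again bounds $V$. ∎

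**Remark 4.3.** The theorem defines the control-to-state map on all of $U_{\rm ad}$ in situations where dissipativity fails even after $E$ is tied to $y\ge0$. Indeed, if $B\cap S=\emptyset$, a state supported in $B$ has $E=0$ and can have arbitrarily large $v$.

## 5 Blow-up, sharpness of the threshold, and examples

Until Corollary 5.6, the kernel is saturated.

### 5.1 A universal bound for outbreaks

An *outbreak of size $\theta>0$* is a datum $0\le y^0\in X$ that vanishes for $a>a_{\max}-\delta$ and satisfies $\int y^0\,da=\theta\mathbf 1_A$. For such a datum put

$$
T_1:=\min\{T_{\max},\delta\},\qquad\Phi(t):=\log\theta+\int_0^tv .
$$

With $t_0=0$, the only nonzero lineage is $y_\infty=\theta e^{-M}w$. Here $w$ is as in Lemma 3.7, with $w(0)=\mathbf 1_A$. The constants in the next two lemmas are independent of $\theta$, $u$ and $m$.

**Lemma 5.1 (Bound on past growth).** *For each $\beta>b$ there is $C$ such that*

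$$
\Phi(\tau)-M(t)\le\frac{\beta^2}{4(t-\tau)}+C\qquad(0\le\tau<t<T_1).
$$

*Proof.* Choose $b_+\in(b,\beta)$ and $q\in(0,\frac12)$ such that

$$
\gamma:=\frac14\Big(\beta^2-\frac{b_+^2}{1-2q}\Big)>0 .
$$

Fix $t$ and put $\Psi=\Phi-M(t)$, so that $\Psi'=v$. For $0\le\tau<r\le t$ we have $M(r)\le M(t)$ and $F_{b_+}(r)\ge P(\tau)\phi_{b_+}(r-\tau)$. Lemma 3.7 therefore gives, for some $c_1>0$,

$$
v(r)\ge c_1e^{\Psi(\tau)}\phi_{b_+}(r-\tau).
$$

Choose $C$ with $2c_1e^Cq^2\gamma^2\ge\beta^2$. Suppose that $\Psi(t-\ell)\ge\beta^2/(4\ell)+C$ for some $\ell\in(0,t]$. On $[t-2q\ell,t-q\ell]$ we then have

$$
v\ge c_1e^Ce^{\gamma/\ell}\ge \frac{c_1e^C\gamma^2}{2\ell^2}.
$$

Consequently

$$
\Psi(t-q\ell)\ge C+\frac{c_1e^Cq\gamma^2}{2\ell}\ge C+\frac{\beta^2}{4q\ell}.
$$

The assumed inequality thus passes from $\ell$ to $q\ell$. Iterating gives $\Psi(t)=\infty$, which contradicts $t<T_{\max}$. ∎

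**Lemma 5.2 (Bound on the reading).** *If $\sigma=0$ or $0<\sigma<s$, then for $0<t<T_1$,*

$$
E(t)\le C\sup_{0\le\tau<t}\exp\Big(\Phi(\tau)-M(t)-\frac{\sigma^2}{4(t-\tau)}\Big).
$$

*Proof.* For $\sigma=0$, use item 2 of Lemma 3.7 and $F_0=P$. Otherwise choose $r\in(\sigma,s)$. Then $E\le C\theta e^{-M}F_r$, and integration by parts gives $F_r(t)=\int_0^t\phi_r'(t-\tau)P(\tau)\,d\tau$. Finally, $\phi_r'\le C\phi_\sigma$ on $(0,1]$. ∎

### 5.2 Blow-up under every admissible control

**Theorem 5.3 (Unobserved blow-up).** *Let $s>b$, let $m$ be any law allowed by Assumption 3.2, and let $\gamma>0$ satisfy $(1+\gamma)b^2<s^2$. There are $\theta_0$ and $C$ such that, for every outbreak of size $\theta\ge\theta_0$ and every $u\in U_{\rm ad}$,*

$$
T_{\max}\le\frac C{\log\theta},\qquad\sup_{0\le t<T_{\max}}E(t)\le C\theta^{-\gamma}.
$$

*Proof.* Choose $b<\beta<\sigma<s$ with $\sigma^2=(1+\gamma)\beta^2$. Lemmas 5.1 and 5.2 give

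$$
E(t)\le Ce^{-\gamma\beta^2/(4t)}\qquad(0<t<T_1). \tag{5.1}
$$

Hence $M$ is bounded on $[0,T_1)$, independently of $\theta$ and $u$. Lemma 5.1 with $\tau=0$ now yields

$$
\frac{\beta^2}{4t}\ge\log\theta-C\qquad(0<t<T_1).
$$

For large $\theta$ this forces $T_1\le C/\log\theta<\delta$, so $T_1=T_{\max}$. Substituting the same inequality into (5.1) bounds $E$. ∎

**Theorem 5.4 (Blow-up under weak feedback).** *Let $s\le b$ and $\overline c<(b-s)^{-2}$; for $s=b$ this means $\overline c<\infty$. There are $\theta_0$ and $C$ such that $T_{\max}\le C/\log\theta$ for every outbreak of size $\theta\ge\theta_0$ and every $u\in U_{\rm ad}$.*

*Proof.* Choose $c>\overline c$, $\beta>b$, and $\sigma$ as in Lemma 5.2, such that $D:=\beta-\sigma$ satisfies $\sqrt c\,D<1$. With $\Lambda=\log(e+E)$ we have $m(E)\le c\Lambda^2+C$. The Cauchy–Schwarz inequality gives

$$
\frac{\beta^2}{\ell+h}\le\frac{\sigma^2}{\ell}+\frac{D^2}{h}\qquad(\ell,h>0).
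$$

Apply Lemma 5.2 at time $t$ and Lemma 5.1 at time $t+h$. We obtain

$$
\Lambda(t)\le C+c\int_t^{t+h}\Lambda^2+\frac{D^2}{4h}\qquad(0\le t<t+h<T_1), \tag{5.2}
$$

where the case $t=0$ follows by continuity.

Fix $0<T<T_1$. Let $N=\max_{[0,T]}(T-t)\Lambda(t)>0$, attained at some $t<T$. In (5.2) take $h=(T-t)\vartheta/(1+\vartheta)$ with $\vartheta>0$, use $\Lambda(r)\le N/(T-r)$, and multiply by $T-t\le1$. This gives

$$
N\le C+cN^2\vartheta+\frac{D^2}{4}\Big(1+\frac1\vartheta\Big).
$$

The choice $\vartheta=D/(2\sqrt c\,N)$ yields $N\le C+\sqrt c\,DN$. Thus $N$ is bounded independently of $T$, $\theta$ and $u$.

It follows that $M(T/2)\le C/T$. Lemma 5.1, with $\tau=0$ and $t=T/2$, gives $\log\theta\le C/T$. Let $T\uparrow T_1$. For large $\theta$ we obtain $T_1\le C/\log\theta<\delta$, so $T_1=T_{\max}$. ∎

Taking $m=0$ in the two theorems shows that feedback through the renewal law alone cannot exclude blow-up, wherever the sensor is placed.

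### 5.3 The sharp constant

To reach $\Gamma(b,s)$ we construct a solution consisting of short bursts separated by pauses. Its initial datum is concentrated near the maximal age. Its age profile is chosen so that most of the surviving cohorts reach that age at the end of each burst.

**Theorem 5.5 (Sharpness).** *Let $0<s<b$ and $\overline c<\Gamma(b,s)$. Let $u\in U_{\rm ad}$, and assume that $\mu+\mathcal K(u)$ depends only on $(t,x)$ for $a>a_{\max}-\delta$. Then for every $T>0$ there is a bounded datum $y^0\ge0$ with $T_{\max}<T$.*

*Proof.* **Step 1: the age profile acts as an additional mortality.** Write $\mu+\mathcal K(u)=-k(t,x)$ in the oldest age class. For a positive continuous function $\lambda$, consider

$$
\partial_tw=Lw+(k+v\mathbf 1_A)w,\quad w(0)=\mathbf 1_A,\qquad
v=\lambda\int_\Omega gw,\qquad E=\lambda\int_\Omega\chi w .
$$

This locally Lipschitz problem has a unique solution, which continues as long as $P$ stays finite.

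We will construct a continuous, piecewise $C^1$ function $\lambda$ on an interval $[0,T_*)$, with $T_*<\min\{T,\delta\}$, such that

$$
n:=\lambda e^M\text{ is Lipschitz and nonincreasing},\qquad n(T_*^-)=0,\qquad P(T_*^-)=\infty. \tag{5.3}
$$

This suffices. Put $\zeta=-n'$ on $(0,T_*)$ and $\zeta=0$ afterwards, and define

$$
y(t,a,x)=\zeta(a_{\max}-a+t)\,e^{-M(t)}w(t,x).
$$

This function vanishes for $a\le a_{\max}-\delta$ and satisfies $\int y\,da=\lambda w$. It therefore solves (1.1)–(1.2) with the bounded datum $\zeta(a_{\max}-a)\mathbf 1_A(x)$. Since $v$ is unbounded on $[0,T_*)$, we have $T_{\max}=T_*$.

**Step 2: constants and the inductive claim.** Choose $c\in(\overline c,\Gamma(b,s))$, so that $m(E)\le c\log^2(e+E)+C$. The inequality $c<\Gamma(b,s)$ reads $c(b^2/4-s^2/4)^2<b^2/4$. We can thus fix $\sigma\in(0,s)$ and $\kappa>b^2/4$ with

$$
c\,(\kappa-\sigma^2/4)^2<\kappa. \tag{5.4}
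$$

Let $q=b^2/(4\kappa)<1$, fix $q<q_1<q_2<\sqrt q$, and put

$$
\varepsilon=\min\Big\{\frac{\kappa(q_2-q_1)}2,\frac{\sigma^2}{12}\Big\},\qquad R=\frac{\kappa}{1-q_1}+\varepsilon .
$$

Since $b^2/(4q_2^2)>\kappa$, we can choose $\sigma<b_-<b<b_+$, with $b_\pm$ so close to $b$ that

$$
\gamma:=\frac1{R^2}\Big(\frac{b_-^2}{4q_2^2}-\kappa\Big)>0,\qquad
\frac{2(b_+^2-b_-^2)}{\sigma^2}\le\frac{\gamma\varepsilon}8. \tag{5.5}
$$

Lemma 3.7 provides a constant $C_*$, independent of $\lambda$, such that for $t<1$,

$$
C_*^{-1}\lambda F_{b_+}\le v\le C_*\lambda F_{b_-},\qquad v+E\le C_*\lambda F_\sigma. \tag{5.6}
$$

Say that a time $t_0$ has *height* $H$ if

$$
\lambda(t_0)P(t_0)=e^H,\qquad\lambda(t_0)P(t_0-\varepsilon/H)\le1 .
$$

*Claim. There is $H_0$, depending only on the constants above, with the following property. If $t_0$ has height $H\ge H_0$ and $t_0+R/H<1$, then $\lambda$ can be continued up to a time $t_1\le t_0+R/H$ of height $2H$, with*

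$$
m(E)\le-\lambda'/\lambda\le e^{2H}\ \text{ a.e. on }(t_0,t_1),\qquad n(t_1)\le e^{1-4H}n(t_0). \tag{5.7}
$$

Steps 3–5 prove the claim. In them, $H$ is taken large without further comment.

**Step 3: arrival of the last burst at $B$.** For $t\ge t_0$ define

$$
r=r(t)=t-t_0+\frac\kappa H,\qquad\bar\lambda(t)=\frac{e^{\kappa/r}}{P(t_0)},\qquad J=\Big(t_0-\frac\varepsilon H,\,t_0\Big],
$$

$$
G_\pm(t)=\bar\lambda(t)\int_J\phi_{b_\pm}(t-\tau)\,dP(\tau).
$$

These functions depend only on the solution up to time $t_0$. We have $\bar\lambda(t_0)=\lambda(t_0)$ and $-\bar\lambda'/\bar\lambda=\kappa/r^2$. The $dP$-measure of $J$ lies between $P(t_0)/2$ and $P(t_0)$, so

$$
\tfrac12e^{\kappa/r}\phi_{b_-}(t-t_0)\le G_-(t)\le e^{H}\phi_{b_-}(t-t_0+\varepsilon/H). \tag{5.8}
$$

The upper bound is less than $1$ for $t-t_0\le\sigma^2/(8H)$. When $t-t_0=q_1r$, that is, when $r=\kappa/((1-q_1)H)$, the lower bound is at least

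$$
\tfrac12\exp\big((1-q/q_1)(1-q_1)H\big)>1 .
$$

The first time $t'$ at which $G_-=1$ therefore satisfies

$$
\frac{\sigma^2}{8H}\le t'-t_0\le q_1r(t'),\qquad r(t')\le\frac{\kappa}{(1-q_1)H}.
$$

For $t\in[t',t'+\varepsilon/H]$ and $\tau\in J$ it follows that

$$
r\le\frac RH,\qquad\frac{\sigma^2}{8H}\le t-\tau\le q_1r+\frac{2\varepsilon}H\le q_2r .
$$

On this interval, (5.5) gives

$$
(\log G_-)'\ge\frac{b_-^2}{4q_2^2r^2}-\frac\kappa{r^2}\ge\gamma H^2,\qquad G_+\ge e^{-\gamma\varepsilon H/8}G_- .
$$

Hence

$$
G_+\ge e^{\gamma\varepsilon H/8}\qquad\text{on }\Big[t'+\frac{\varepsilon}{4H},\,t'+\frac\varepsilon H\Big]. \tag{5.9}
$$

**Step 4: the pause and the next burst.** Set $\lambda=\bar\lambda$ until the first time $t''$ at which $\lambda P=e^{6H}$.

Let $t_0\le t\le t'$, and suppose that $P(t)\le2P(t_0)$. Then $\lambda P\le2e^H<e^{6H}$ up to time $t$. Split the integral $\lambda F_{b_-}(t)$ into the ranges $\tau\le t_0-\varepsilon/H$, $\tau\in J$ and $\tau>t_0$. The first part is at most $1$ by the definition of height. The second is $G_-(t)\le1$. The third is at most $e^{\kappa/r}\phi_{b_-}(t-t_0)\le2$, by (5.8).

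Thus $v\le4C_*$ on $[t_0,t]$, and

$$
P(t)\le e^{4C_*R/H}P(t_0)<2P(t_0).
$$

By continuity, $P(t')\le2P(t_0)$ and $t''>t'$.

Suppose that $t''$ had not occurred by the time $t'+\varepsilon/(3H)$. By (5.6) and (5.9), $\log P$ would have increased by at least

$$
\frac{\varepsilon}{12C_*H}\,e^{\gamma\varepsilon H/8}>6H .
$$

Since $\bar\lambda P(t_0)\ge1$, this is impossible. Therefore $t'<t''\le t'+\varepsilon/(3H)$.

**Step 5: ending the burst.** After $t''$, let $\lambda'=-e^{2H}\lambda$ until the first time $t_1$ at which $\lambda P=e^{2H}$. Since $\kappa/r^2\le H^2/\kappa\le e^{2H}$, we have $\lambda\le\bar\lambda$ throughout.

Consider a time $t\in[t_0,t'+\varepsilon/(2H)]$ with $\lambda(t)P(t)\le2e^{6H}$. Split $F_\sigma(t)$ at $t_0-\varepsilon/H$ and at $t'$. In the middle range $t-\tau\le r$, because $\varepsilon\le\kappa$. The last range, if present, has $t-\tau\le\varepsilon/(2H)$. Hence

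$$
\lambda F_\sigma\le1+2e^{\kappa/r}\phi_\sigma(r)+2e^{6H}\phi_\sigma\Big(\frac{\varepsilon}{2H}\Big).
$$

The last term is at most $2$, because $\varepsilon\le\sigma^2/12$. By (5.6),

$$
v+E\le5C_*e^{(\kappa-\sigma^2/4)/r}\le5C_*e^H. \tag{5.10}
$$

After $t''$ it follows that $(\log(\lambda P))'=v-e^{2H}\le-\frac12e^{2H}$. The condition $\lambda P\le2e^{6H}$ thus persists, and

$$
t_1-t''\le8He^{-2H}<\frac{\varepsilon}{6H}.
$$

So $t_1\le t'+\varepsilon/(2H)\le t_0+R/H$, and (5.10) holds on all of $[t_0,t_1]$.

Since $P$ is nondecreasing, $\lambda(t_1)\le e^{-4H}\lambda(t'')$. Therefore

$$
\lambda(t_1)P\Big(t_1-\frac{\varepsilon}{2H}\Big)\le e^{-4H}\lambda(t_0)P(t')\le2e^{-3H}\le1,
$$

and $t_1$ has height $2H$.

On $[t_0,t_1]$ we have $r\le R/H$. By (5.10) and (5.4),

$$
m(E)\le c\Big(\frac{\kappa-\sigma^2/4}{r}+C\Big)^2+C\le\frac{\kappa}{r^2}\le-\frac{\lambda'}{\lambda}.
$$

In particular $n$ is nonincreasing, and $M(t_1)-M(t'')\le(H^2/\kappa)\,8He^{-2H}\le1$. Thus

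$$
n(t_1)\le e^{1-4H}n(t'')\le e^{1-4H}n(t_0).
$$

This proves the claim.

**Step 6: iteration.** Take $H\ge H_0$ with $2R/H<\min\{T,\delta\}$, and set $\lambda(0)=e^H$. The time $t_0=0$ has height $H$, because $P$ vanishes at negative times. The claim produces times $t_j$ of height $2^jH$, which increase to some $T_*\le2R/H$.

By (5.7), $0\le-n'\le e^{3H}$ on $(0,t_1)$. On $(t_j,t_{j+1})$ with $j\ge1$,

$$
0\le-n'\le e^{2^{j+1}H}n(t_j)\le e\,n(t_{j-1})\le e\,n(0).
$$

Moreover $n(t_j)\to0$ and $P(t_j)\ge e^{(2^j-1)H}\to\infty$. This is (5.3). ∎

**Corollary 5.6 (Dominated kernels).**

1. *If $\rho(x,S)>\rho(x,B)$ for some $x\in A$, there is a dominated kernel that has blow-up solutions for every law $m$ and every admissible control.*
2. *Let $\overline A\cap S=\emptyset$ and $\overline c<\Gamma^\sharp$, and let $\mu+\mathcal K(u)$ be as in Theorem 5.5. Then some dominated kernel has a blow-up solution.*

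*Proof.* For a ball $A'\subset A$ centred at $x$, the kernel $-\mathbf 1_{A'}g$ is dominated, and it is saturated relative to $A'$. As the ball shrinks, its distances $(b',s')$ tend to $(\rho(x,B),\rho(x,S))$. Item 1 follows from Theorem 5.3.

For item 2, choose $x$ with $\Gamma(\rho(x,B),\rho(x,S))>\overline c$. The function $\Gamma$ is continuous from $\{s>0\}$ into $(0,\infty]$, so $\Gamma(b',s')>\overline c$ for a small ball. Apply Theorem 5.3, 5.4 or 5.5, according as $s'>b'$, $s'=b'$ or $s'<b'$. ∎

### 5.4 Examples and remaining cases

Let $\Omega=(0,10)$, $\Sigma=1$, $\mu=0$, $u=0$, $A=(4,6)$ and $g=\mathbf 1_{(8,9)}$. Then $b=2$.

**A sensor between the two sites.** Take $\chi=\mathbf 1_{(7,15/2)}$. Then $s=1$ and $\Gamma(b,s)=\Gamma^\sharp=16/9$. For $m(E)=c\log^2(e+|E|)$ with $c>16/9$, every dominated kernel gives global solutions. For $c<16/9$, the saturated kernel has a blow-up solution. The stationary heuristic would have predicted the threshold $1$.

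**Weaker facilitation can cause blow-up.** Take $\chi=\mathbf 1_{(2,3)}$, on the far side of $A$. Again $s=1$, so $m(E)=2\log^2(e+|E|)$ makes all solutions global for the saturated kernel. Now switch the facilitation off except on $A'=(11/2,6)$. The new distances are $s'=5/2$ and $b'=2$, so no feedback law prevents blow-up. The growth that was removed was what alerted the sensor in time.

**Remark 5.7 (What is not decided).** We do not treat the critical case $m(E)\sim\Gamma(b,s)\log^2E$. For $s=0<b$, we prove blow-up below $b^{-2}$ and global existence above $4b^{-2}$, and leave the interval between them open. For $s=b$, we show only that no law of size $O(\log^2E)$ suffices. Finally, the data in Theorem 5.5 are built for a given control. We do not know whether, in the range $(b-s)^{-2}\le c<\Gamma(b,s)$, one datum can blow up under all admissible controls.

## Appendix A Technical details

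### A.1 Proof of Lemma 3.4

Freeze a function $w\in C([0,\eta];X)$, with $\|w\|_X\le2R$, in $E$ and in $\mathcal N$. The resulting linear problem has bounded coefficients and nonnegative fertility. It has a unique solution, which is nonnegative [1, 6]. Since $m\ge0$, the energy identity and the renewal condition give

$$
\frac d{dt}\|y\|_X^2\le\big(2C_0+a_{\max}C_0^2+2\|\mathcal N[w]\|_\infty\big)\|y\|_X^2 .
$$

Applied to the difference of two frozen solutions, the same identity gives

$$
\|y_1(t)-y_2(t)\|_X^2\le C_R\int_0^t\|w_1-w_2\|_X^2 .
$$

For small $\eta=\eta(R)$, the map $w\mapsto y$ preserves the ball of radius $2R$ and is a contraction. At the fixed point $\|\mathcal N[y]\|_\infty\le v$, which gives (3.1). The local existence time depends only on a bound for the norm of the datum, and this gives the continuation criterion. ∎

### A.2 Proof of Lemma 3.5

For finite $\omega$, equation (3.3) is (1.1) on a characteristic.

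For $\omega=\infty$, put $\bar a(t)=a_{\max}-\delta+t-t_0$. This curve is a characteristic, and $(0,\bar a(t))$ contains all fertile ages. Integrate the variation-of-constants formula over $0<a<\bar a(t)$. Since $L$ does not depend on age, Fubini's theorem and (1.2) give

$$
y_\infty(t)=e^{(t-t_0)L}y_\infty(t_0)+\int_{t_0}^te^{(t-\tau)L}\int_0^{\bar a(\tau)}\big(\mathcal B-\mu-\mathcal K(u)-\mathcal N[y]-m(E)\big)y\,da\,d\tau .
$$

Where $y_\infty>0$, define $k_\infty$ and $v_\infty$ as the averages of $\mathcal B-\mu-\mathcal K(u)$ and $-\mathcal N[y]$ against the probability measure $y\,da/y_\infty$. Elsewhere put $k_\infty=0$ and $v_\infty=v\mathbf 1_A$. The stated bounds follow. ∎

### A.3 Proof of Lemma 3.6

By (H1) it is enough to consider small $\ell$. Write $r=\rho(x,Z)$. By (H2), for small $\ell$,

$$
|4\ell\log h_\ell(x,\xi)+\rho(x,\xi)^2|\le\varepsilon^2/2\qquad\text{on }\overline A\times Z .
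$$

If $r\le\varepsilon$, the upper bound follows from $e^{\ell L}f\le\|f\|_\infty$. If $r>\varepsilon$, it follows from $r^2-\varepsilon^2/2\ge(r-\varepsilon)^2$.

For the lower bound, cover $Z$ by finitely many open $\rho$-balls of radius $\varepsilon/4$ centred in $Z$. The function $f$ has positive integral over each of them. One of them lies within distance $r+\varepsilon/2$ of $x$. Integrate over that ball and use $(r+\varepsilon/2)^2+\varepsilon^2/2\le(r+\varepsilon)^2$. ∎
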